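\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}_M}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{\bf Failure of the time-varying bang-bang property for minimal time null controls of heat equations with degenerate bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider steering the heat equation to zero in minimal time under the constraint $\|u(t)\|\le M(t)$, where $M$ is bounded and positive almost everywhere. Assume that the control region is open and not dense. We construct a smooth bound with a single zero $T$ for which the least cost of null control jumps at the horizon $T$, for every nonzero initial datum. As a result, an open set of data has optimal controls that are not unique and need not be bang-bang. We then show that a set is the set of arrival times at which the bang-bang property fails, for some measurable bound, exactly when it is at most countable. For a bound equal to $1$ outside a set of arbitrarily small measure, the failure occurs on an open dense set of initial data.
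\end{abstract}

\noindent{\bf Keywords:} Heat equation, minimal time control, time-varying bound, bang-bang property, null controllability

\medskip
\noindent{\bf AMS subject classification:} 35K05, 49J30, 49K20, 93B05

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set with smooth boundary, and let $\omega\subset\Omega$ be open and nonempty. We study the equation
\begin{equation}\label{heat}
\begin{cases}
\partial_t y-\Delta y=\chi_\omega u &\mbox{in }\Omega\times(0,\infty),\\
y=0 &\mbox{on }\partial\Omega\times(0,\infty),\\
y(0)=y_0\in L^2(\Omega),
\end{cases}
\end{equation}
whose solution is written $y(\cdot\,;u,y_0)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$, and $|\cdot|$ applied to a set is its Lebesgue measure. Let $L^\infty_+$ consist of the bounded measurable functions on $(0,\infty)$ that are positive almost everywhere. For $M\in L^\infty_+$, put
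\[
\U=\{u\in L^\infty(0,\infty;L^2(\Omega))\mid \|u(t)\|\le M(t)\mbox{ for a.e. }t\}.
\]

These constraints were studied by Chen, Wang and Yang \cite{CWY}. They fix a final time and a target ball of radius $\varepsilon>0$ about the origin, and switch the control on as late as possible. The optimal control then satisfies $\|u(t)\|=M(t)$ almost everywhere while it is on. They call this the \emph{time-varying bang-bang property}. It requires neither regularity of $M$ nor a positive lower bound. The property persists for every $M\in L^\infty_+$ if one takes $\varepsilon=0$, and also if one keeps $\varepsilon>0$ and minimizes the arrival time instead (Remark \ref{neighbours}).

Making both changes gives the classical minimal time problem
\begin{equation}\label{TP}
T^*(y_0)=\inf\{T>0\mid y(T;u,y_0)=0\mbox{ for some }u\in\U\}.
\end{equation}
We regard its optimal controls as functions on $(0,T^*(y_0))$, and call them bang-bang if $\|u(t)\|=M(t)$ almost everywhere on that interval. A time $T\in(0,\infty)$ is \emph{exceptional} if some $y_0$ with $T^*(y_0)=T$ has an optimal control that is not bang-bang. Let $\E(M)$ be the set of exceptional times. We ask:
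\[
\mbox{\emph{Which sets occur as $\E(M)$ when $M$ ranges over $L^\infty_+$?}}
\]

Earlier results suggest that only the empty set occurs. For constant $M$, the bang-bang property is due to Fattorini \cite{Fa} when $\omega=\Omega$, and to Wang \cite{W} for general $\omega$, following a strategy of Mizel and Seidman \cite{MS}. Wang, Xu and Zhang \cite{WXZ} extended it to bounded potentials $a_1(x)+a_2(t)$. After division of the state by $M(t)$, this covers bounds with $\log M$ Lipschitz. Yang, Guo, Gui and Yang \cite{YGGY} obtained a bang-bang theorem for a null-controllable version of \cite{CWY}. (We could not consult the precise hypotheses of \cite{YGGY}, and do not use it.)

Failures are known in other settings. Wang and Zhang \cite{WZh} describe a region of failure for abstract systems, which is empty for the heat equation. For ball targets, optimal sampled-data controls need not be unique \cite{WYZ}, and the minimal norm of impulse controls can jump at an impulse instant \cite{XY}. In our problem time is continuous, $M$ is bounded, and \eqref{heat} is null controllable on every time interval by a multiple of an admissible control.

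As in \cite{WXZ,WZ}, we compare \eqref{TP} with a minimal norm problem:
\[
N(T,y_0)=\inf\{\theta\ge0\mid y(T;\theta u,y_0)=0\mbox{ for some }u\in\U\}.
\]
This quantity is nonincreasing in $T$, and $N(T-,y_0)$ denotes its left limit. Call $y_0\ne0$ \emph{slack} if $T^*(y_0)<\infty$ and some optimal control belongs to $\theta\,\U$ with $\theta<1$. Our first statement collects what existing methods give.

\begin{theorem}\label{basic}
Let $M\in L^\infty_+$. Then $T^*:L^2(\Omega)\to[0,\infty]$ is continuous, and the following hold.
\begin{enumerate}
\item[(i)] Let $y_0\ne0$ and $T=T^*(y_0)<\infty$. Then $T>0$ and $N(T,y_0)\le1\le N(T-,y_0)$. If $N(T,y_0)=1$, there is exactly one optimal control, and it is bang-bang. If $N(T,y_0)<1$, then $y_0$ is slack and has infinitely many optimal trajectories.
\item[(ii)] A time $T$ is exceptional if and only if $N(T,y_0)<N(T-,y_0)$ for some $y_0$.
\item[(iii)] If $|\Omega\setminus\omega|=0$, then $\E(M)=\emptyset$. For any $\omega$, a time $T$ is not exceptional if $C^{-1}g\le M\le Cg$ a.e.\ on some interval $(T-h,T)$, with $C\ge1$ and $g$ nonincreasing.
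\end{enumerate}
\end{theorem}

By (iii), an exceptional time of a smooth bound must be a zero of infinite order. Our first main result shows that one such zero can be enough. Recall that $M$ is of Gevrey class $\sigma$ if $|M^{(j)}|\le C^{j+1}(j!)^\sigma$ for all $j$ on each compact set, with $C$ depending on the set.

\begin{theorem}\label{smooth}
Let $T>0$ and $\sigma>2$. There is a function $M:\R\to[0,1]$ of Gevrey class $\sigma$, vanishing only at $T$ and independent of $d$, $\Omega$ and $\omega$, such that the following hold whenever $\omega$ is not dense in $\Omega$.
\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{jump}
N(T,y_0)<N(T-,y_0)\quad\mbox{for every }y_0\ne0.
\end{equation}
Every ray $\{ry_0\mid r>0\}$, $y_0\neq0$, contains an open segment of slack data with minimal time $T$.
\item[(ii)] For each $\theta\in(0,1)$, there is a nonempty open set of data with minimal time $T$, each having an optimal control that belongs to $\theta\,\U$ and vanishes on $(0,(1-\theta)T)$.
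\end{enumerate}
\end{theorem}

In (ii) one can wait until almost the end and then use a small fraction of the allowed strength, and yet no admissible control arrives sooner. The second main result answers the question above.

\begin{theorem}\label{sets}
Suppose that $\omega$ is not dense in $\Omega$. A set $D\subset(0,\infty)$ equals $\E(M)$ for some $M\in L^\infty_+$ if and only if $D$ is at most countable. Given such a set $D$ and $\eta>0$, the bound can be chosen so that, in addition:
\begin{enumerate}
\item[(i)] $M\le1$, $|\{M\ne1\}|\le\eta$, and $T^*(y_0)<\infty$ for all $y_0$;
\item[(ii)] \eqref{jump} holds at every $T\in D$;
\item[(iii)] if $D$ is dense in $(0,\infty)$, there is an open dense subset of $L^2(\Omega)$, consisting of slack data, on which $T^*$ is locally constant with values in $D$.
\end{enumerate}
\end{theorem}

When $D$ is the set of positive rationals, $T^*$ is thus a devil's staircase: it is continuous and nonconstant, but rational on an open dense set. Note also that if $|\partial\omega|=0$, then the bang-bang property holds for all $M\in L^\infty_+$ exactly when $|\Omega\setminus\omega|=0$. We do not treat dense regions whose complement has positive measure, or Gevrey orders $1<\sigma\le2$.

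The jump comes from two different thresholds. We concentrate $M$ on thin pulses starting at times $t_k\uparrow T$. With all the remaining pulses, every state of norm at most a certain $\rho_k$ at time $t_k$ can be brought to zero at time $T$. But a trajectory that arrives \emph{before} $T$ must already be far smaller than $\rho_k$ at time $t_k$, however close to $T$ its arrival is. The first fact follows from the iteration of Lebeau and Robbiano \cite{LR}. The second, Lemma \ref{backward}, is the key estimate. It is a quantitative relative of the lack of null controllability by finitely many impulses \cite{QW}.

Sections 2, 3 and 4 contain the proofs of Theorems \ref{basic}, \ref{smooth} and \ref{sets}, in that order.

\section{Proof of Theorem \ref{basic}}

Let $P_\Lambda$ be the spectral projection of the Dirichlet operator $-\Delta$ onto the eigenvalues at most $\Lambda$. We use three published estimates throughout the paper.
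\begin{enumerate}
\item[(F1)] (\cite{LR,LZ}) For every nonempty open $O\subset\Omega$ there is $C_O$ such that
\[
\|P_\Lambda f\|\le e^{C_O\sqrt\Lambda}\|\chi_OP_\Lambda f\|,\qquad f\in L^2(\Omega),\ \Lambda\ge1.
\]
\item[(F2)] (\cite{W}; see also \cite{AEWZ,PW}) For every $E\subset(a,b)$ with $|E|>0$ there is $C$ such that
\[
\|e^{(b-a)\Delta}f\|\le C\int_E\|\chi_\omega e^{(b-t)\Delta}f\|\,dt,\qquad f\in L^2(\Omega).
\]
Equivalently, every state $z$ at time $a$ can be driven to zero at time $b$ by a control $v$ that vanishes outside $E$ and satisfies $\|v(t)\|\le C\|z\|$.
\item[(F3)] (The Davies--Gaffney estimate \cite{Da}) If $B\subset\Omega$ is open and $\varrho=\operatorname{dist}(B,\omega)$, then
\[
\|\chi_Be^{t\Delta}\chi_\omega f\|\le e^{-\varrho^2/(4t)}\|f\|,\qquad f\in L^2(\Omega),\ t>0.
\]
\end{enumerate}

The two lemmas of this section adapt arguments of \cite{PW,WXZ} to the weight $M$.

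\begin{lemma}\label{norm}
Let $M\in L^\infty_+$, $T>0$ and $y_0\ne0$.
\begin{enumerate}
\item[(a)] Both $N(T,\cdot)$ and $N(T-,\cdot)$ are continuous norms on $L^2(\Omega)$. The infimum $\nu=N(T,y_0)$ is attained. Every $v\in\nu\,\U$ with $y(T;v,y_0)=0$ satisfies $\|v(t)\|=\nu M(t)$ a.e.\ on $(0,T)$.
\item[(b)] The function $N(\cdot,y_0)$ is strictly decreasing and right continuous, and tends to $\infty$ at $0$.
\item[(c)] We have
\[
N(T,y_0)=\sup\Big\{\langle y_0,e^{T\Delta}f\rangle\Bigm|\int_0^TM(T-s)\|\chi_\omega e^{s\Delta}f\|\,ds\le1\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By linearity, $N(T,\cdot)$ is a seminorm. Applying (F2) to a set on which $M$ is bounded below gives $N(T,y_0)\le C\|y_0\|$. Duhamel's formula gives
\[
0<\|e^{T\Delta}y_0\|\le T\|M\|_\infty N(T,y_0).
\]
Hence $N(T,\cdot)$ is a continuous norm and $N(0+,y_0)=\infty$. The assertion for $N(T-,\cdot)$ follows from $N(T,\cdot)\le N(T-,\cdot)\le N(T/2,\cdot)$.

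Suppose that $S_j\to T$, $\theta_j\to\theta$, $u_j\in\U$ and $y(S_j;\theta_ju_j,y_0)=0$. A subsequence of $(u_j)$ has a weak$^*$ limit $u\in\U$, and Duhamel's formula yields $y(T;\theta u,y_0)=0$. This proves attainment and right continuity.

Let $v$ be as in (a), and suppose that $\|v(t)\|\le\nu M(t)-c$ on a set $E\subset(0,T)$, with $c>0$ and $|E|>0$. By (F2), $y_0$ has a bounded null control $w$ that vanishes outside $E$. For small $\lambda>0$, the control $v+\lambda w\in\nu\,\U$ drives $(1+\lambda)y_0$ to zero at time $T$. Then $(1+\lambda)\nu\le\nu$, which is impossible. This proves (a). A minimizer extended by zero cannot have the property in (a) on a longer interval, so $N(\cdot,y_0)$ decreases strictly.

Finally, the set $\mathcal R=\{y(T;u,0)\mid u\in\U\}$ is convex, symmetric and weakly compact. Its support function at $f$ is the integral in (c). Since $N(T,y_0)\le\theta$ means $e^{T\Delta}y_0\in\theta\mathcal R$, the separation theorem gives (c).
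\end{proof}

By a \emph{free solution} we mean a map $\varphi:(0,\infty)\to L^2(\Omega)$ with $\varphi(s+h)=e^{h\Delta}\varphi(s)$ for all $s,h>0$. It may blow up as $s\downarrow0$. We always write $\Phi(s)=\|\chi_\omega\varphi(s)\|$. Let $\mathcal Z_T$ be the set of free solutions with
\[
\int_0^TM(T-s)\Phi(s)\,ds\le1.
\]

\begin{lemma}\label{dual}
Suppose that every $\varphi\in\mathcal Z_T$ satisfies
\begin{equation}\label{shift}
\liminf_{\delta\downarrow0}\int_0^TM(T-s)\Phi(s+\delta)\,ds\le1.
\end{equation}
Then $N(T-,y_0)=N(T,y_0)$ for all $y_0$.
\end{lemma}

\begin{proof}
Take $h_j\downarrow0$. Lemma \ref{norm}(c), at the times $T-h_j$, provides functions $\varphi_j(s)=e^{(s-h_j)\Delta}f_j$, $s\ge h_j$, such that
\[
\int_{h_j}^TM(T-s)\|\chi_\omega\varphi_j(s)\|\,ds\le1,
\qquad \langle y_0,\varphi_j(T)\rangle\to N(T-,y_0).
\]
Fix $s\in(0,T)$. Apply (F2) to $f=\varphi_j(s/2)$ and to a subset of $(T-s,T-s/2)$ on which $M$ is bounded below. It shows that $\varphi_j(s)$ stays bounded as $j\to\infty$. Along a diagonal subsequence, $\varphi_j(T/i)$ converges weakly for every integer $i\ge2$. Hence $\varphi_j(s)$ converges weakly for every $s>0$, and the limit is a free solution $\varphi$.

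Fatou's lemma gives $\varphi\in\mathcal Z_T$, and $\langle y_0,\varphi(T)\rangle=N(T-,y_0)$. By Lemma \ref{norm}(c) and homogeneity, applied to $f=\varphi(\delta)$,
\[
\langle y_0,\varphi(T+\delta)\rangle\le N(T,y_0)\int_0^TM(T-s)\Phi(s+\delta)\,ds.
\]
Now \eqref{shift} gives $N(T-,y_0)\le N(T,y_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{basic}]
{\bf Step 1.} Continuity and (i).

By Lemma \ref{norm}, $T^*(y_0)=\inf\{T\mid N(T,y_0)\le1\}$, and
\begin{equation}\label{levels}
\{T^*>T\}=\{N(T,\cdot)>1\},\qquad \{T^*<T\}=\{N(T-,\cdot)<1\}.
\end{equation}
These sets are open, so $T^*$ is continuous. The inequalities in (i) follow from \eqref{levels} and $N(0+,y_0)=\infty$.

If $N(T,y_0)=1$, optimal controls exist and are all bang-bang by Lemma \ref{norm}(a). The average of two of them is optimal, so they coincide by strict convexity of the norm.

If $\nu=N(T,y_0)<1$, there is an optimal control $v\in\nu\,\U$. Choose $w$ on $(0,T/2)$ with $\|w(t)\|\le M(t)$ and $\chi_\omega w\not\equiv0$. By (F2), we can extend it to $(0,T)$ so that $\|w(t)\|\le CM(t)$ and $y(T;w,0)=0$. For small $\lambda$, the controls $v+\lambda w$ are optimal and have distinct trajectories.

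\medskip
{\bf Step 2.} Proof of (ii).

Necessity follows from (i). For sufficiency, consider the open set
\begin{equation}\label{plateau}
\mathcal S_T=\{y_0\mid N(T,y_0)<1<N(T-,y_0)\}.
\end{equation}
By \eqref{levels} and (i), its elements are slack and have minimal time $T$. For $y_0\neq0$, it contains $ry_0$ whenever $1/N(T-,y_0)<r<1/N(T,y_0)$.

\medskip
{\bf Step 3.} Proof of (iii).

It suffices to check \eqref{shift}. If $|\Omega\setminus\omega|=0$, then $\Phi$ is nonincreasing and \eqref{shift} is clear. Under the other hypothesis, let $0<\delta<r<h/2$. Since $M(T-s)\le C^2M(T-s-\delta)$ for a.e.\ $s\in(0,r)$,
\[
\int_0^rM(T-s)\Phi(s+\delta)\,ds\le C^2\int_0^{2r}M(T-s)\Phi(s)\,ds.
\]
On $[r,T]$ we have $\Phi(\cdot+\delta)\to\Phi$ uniformly. Let $\delta\downarrow0$, and then $r\downarrow0$.
\end{proof}

\begin{remark}\label{neighbours}
The two other problems mentioned in the introduction are handled by classical arguments (cf.\ \cite{MS,PW}), for every $M\in L^\infty_+$. Suppose that an optimal control satisfies $\|u(t)\|\le M(t)-c$, with $c>0$, on a subset $E$ of its interval of action with $|E|>0$.

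For the latest activation time $\tau$ with target $0$ at time $T$, we may assume $E\subset(\tau+h,T)$ with $h>0$. Switching $u$ off on $(\tau,\tau+\delta)$ changes $y(\tau+h)$ by $O(\delta)$. For small $\delta$, (F2) cancels this error by a correction of size at most $c$ on $E$, so $\tau$ was not optimal.

For the earliest arrival time $T>0$ in a closed ball of positive radius about $0$, the state $f=y(T)$ lies on the sphere. By (F2), adding $-\lambda\chi_E(t)\chi_\omega e^{(T-t)\Delta}f$ to $u$ decreases $\|y(T)\|$ for small $\lambda>0$. The new trajectory enters the ball before $T$, a contradiction.
\end{remark}

\section{Proof of Theorem \ref{smooth}}

From now on, $\omega$ is not dense in $\Omega$. For $T>0$ and $k\ge2$, set
\begin{gather*}
n_k=\exp(2^k),\qquad t_k=T-4^{-k},\qquad \ell_k=\frac{1}{2^kn_k},\\
I_k=I_k(T)=(t_k,t_k+\ell_k),\qquad G_k=(t_k+\ell_k,t_{k+1}),\qquad g_k=|G_k|.
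\end{gather*}
Then
\begin{equation}\label{scales}
n_{k+1}=n_k^2,\qquad 2^k=\log n_k,\qquad \tfrac12\,4^{-k}\le g_k\le4^{-k}.
\end{equation}
In particular, $C^k=o(n_k^\beta)$ for all $C,\beta>0$. We say that $M\in L^\infty_+$ has a \emph{pulse train at $T$} if there is $\alpha\in(0,1)$ such that, for all large $k$,
\begin{equation}\label{train}
\int_{I_k}M\,dt\ge\exp(-n_k^\alpha),\qquad \int_{G_k}M\,dt\le\exp(-2n_{k+1}).
\end{equation}
In the next three lemmas $M$ has a pulse train at $T$, and
\[
\rho_k=\exp(-16^kn_k^\alpha).
\]

\begin{lemma}\label{forward}
For all large $k$, every state $z$ at time $t_k$ with $\|z\|\le\rho_k$ can be driven to zero at time $T$ by a control in $\U$.
\end{lemma}

\begin{proof}
Put $b=t_k+\ell_k$ and $\Lambda=(6\cdot8^kn_k^\alpha)^2$. For $f=P_\Lambda f$ and $t\in I_k$, (F1) gives
\[
\|e^{\ell_k\Delta}f\|\le\|e^{(b-t)\Delta}f\|\le e^{C_\omega\sqrt\Lambda}\|\chi_\omega e^{(b-t)\Delta}f\|.
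\]
Multiply by $M(t)$ and integrate over $I_k$. For large $k$ we have $n_k^\alpha+C_\omega\sqrt\Lambda\le16^kn_k^\alpha$, so \eqref{train} yields
\[
|\langle e^{\ell_k\Delta}z,f\rangle|\le\rho_k\|e^{\ell_k\Delta}f\|\le\int_{I_k}M(t)\|\chi_\omega e^{(b-t)\Delta}f\|\,dt.
\]
By separation in the range of $P_\Lambda$, as in Lemma \ref{norm}(c), some admissible control on $I_k$ achieves $P_\Lambda y(b)=0$. Also $\|y(b)\|\le\rho_k+\ell_k\|M\|_\infty\le1$ for large $k$. With zero control on $G_k$, we obtain
\[
\|y(t_{k+1})\|\le e^{-\Lambda g_k}\le\exp(-18\cdot16^kn_k^{2\alpha})\le\rho_{k+1}.
\]
Repeating this step defines an admissible control on $(t_k,T)$, and $y(T)=\lim_iy(t_i)=0$.
\end{proof}

The next lemma gives the much smaller threshold $e^{-n_k}$ for trajectories that arrive early. It is essential that $k_0$ does not depend on the arrival time.

\begin{lemma}\label{backward}
There is $k_0$, depending only on $M$, $T$, $\Omega$ and $\omega$, with the following property. Let $u\in\U$, and suppose that $y=y(\cdot\,;u,y_0)$ vanishes on $[S,T]$ for some $S<T$. If $k\ge k_0$ and $\|y(t_{k-1})\|\le e^{n_k}$, then
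\[
\|y(t_k)\|\le e^{-n_k}.
\]
\end{lemma}

\begin{proof}
For $k_0$ large, $\|y(t)\|\le e^{n_k}+T\|M\|_\infty\le2e^{n_k}$ on $[t_{k-1},T]$. Moreover, $y(t_i)=0$ for all large $i$. By downward induction, it suffices to prove the following for all large $k$, uniformly over trajectories with controls in $\U$:
\begin{equation}\label{onestep}
\sup_{[t_{k-1},T]}\|y\|\le2e^{n_k}\ \mbox{ and }\ \|y(t_{k+1})\|\le e^{-n_{k+1}}
\quad\Longrightarrow\quad \|y(t_k)\|\le e^{-n_k}.
\end{equation}
Write $n=n_k$, $\ell=\ell_k$, $z=y(t_k)$ and $w=y(t_k+\ell)$. Since $\omega$ is not dense, there is an open ball $B\subset\Omega$ with $\varrho=\operatorname{dist}(B,\omega)>0$.

\medskip
{\bf Step 1.} Smallness on $B$.

Duhamel's formula on $G_k$ and \eqref{train} give
\[
\|e^{g_k\Delta}w\|\le e^{-n^2}+e^{-2n^2}\le2e^{-n^2}.
\]
Let $\beta=\ell/g_k\in(0,1)$. By \eqref{scales}, $\beta n^2\ge2^kn$. H\"older's inequality in the eigenfunction expansion of $w$ gives
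\[
\|e^{\ell\Delta}w\|\le\|w\|^{1-\beta}\|e^{g_k\Delta}w\|^\beta\le2\exp(n-2^kn).
\]
On the other hand,
\[
e^{\ell\Delta}w=e^{2\ell\Delta}z+\int_{I_k}e^{(t_k+2\ell-t)\Delta}\chi_\omega u(t)\,dt.
\]
In the integral, the semigroup acts for a time at most $2\ell$. Since $1/\ell=2^kn$, (F3) shows that for large $k$
\begin{equation}\label{local}
\|\chi_Be^{2\ell\Delta}z\|\le2\exp(n-2^kn)+\ell\|M\|_\infty\exp(-\varrho^22^kn/8)\le e^{-2n}.
\end{equation}

{\bf Step 2.} High frequencies.

Let $\Lambda=2\cdot4^kn$, so that $\Lambda g_{k-1}\ge4n$. Duhamel's formula on the preceding gap $G_{k-1}$ and \eqref{train} give
\begin{equation}\label{high}
\|(I-P_\Lambda)z\|\le2e^ne^{-\Lambda g_{k-1}}+\int_{G_{k-1}}M\,dt\le2e^{-3n}+e^{-2n}\le2e^{-2n}.
\end{equation}

{\bf Step 3.} Low frequencies.

By \eqref{local} and \eqref{high}, $\|\chi_Be^{2\ell\Delta}P_\Lambda z\|\le3e^{-2n}$. We now apply (F1) on the ball $B$:
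\[
\|P_\Lambda z\|\le e^{2\ell\Lambda}\|e^{2\ell\Delta}P_\Lambda z\|\le3\exp\big(2\ell\Lambda+C_B\sqrt\Lambda-2n\big).
\]
Here $\ell\Lambda=2\log n$ and $\sqrt\Lambda=\sqrt{2n}\,\log n$, and both are $o(n)$. Together with \eqref{high}, this gives $\|z\|\le e^{-n}$ for large $k$, which proves \eqref{onestep}.
\end{proof}

\begin{lemma}\label{gap}
Every bound with a pulse train at $T$ satisfies \eqref{jump}.
\end{lemma}

\begin{proof}
By homogeneity, assume $N(T-,y_0)=1$. Fix $k$ so large that Lemmas \ref{forward} and \ref{backward} apply and
\[
\|y_0\|+T\|M\|_\infty\le e^{n_k},\qquad e^{-n_k}\le\rho_k/2.
\]
The second inequality can be achieved because $\alpha<1$. Then choose $\lambda\in(0,1)$ with $2\lambda\|y_0\|\le\rho_k/2$.

Since $N(T-,(1-\lambda)y_0)<1$, some $u\in\U$ drives $(1-\lambda)y_0$ to zero before $T$. We set $u=0$ after the arrival. Lemma \ref{backward} and linearity give
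\[
\|y(t_k;u,(1+\lambda)y_0)\|\le\|y(t_k;u,(1-\lambda)y_0)\|+2\lambda\|y_0\|\le\rho_k.
\]
Keep $u$ on $(0,t_k)$, and use the control of Lemma \ref{forward} on $(t_k,T)$. This drives $(1+\lambda)y_0$ to zero at time $T$. Hence $N(T,y_0)\le1/(1+\lambda)<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
{\bf Step 1.} Construction of the bound.

Since $\sigma>2$, we can choose $\gamma\in(0,1)$ with $\sigma_0=\sigma-1/\gamma>1$. Take a nonzero function $\psi:\R\to[0,1]$ of Gevrey class $\sigma_0$, with compact support in $(0,1)$. Set $M(T)=0$ and
\begin{equation}\label{model}
M(t)=\exp\big(-e^{1/|T-t|}\big)+\sum_{k\ge2}\exp(-\ell_k^{-\gamma})\,\psi\Big(\frac{t-t_k}{\ell_k}\Big),\qquad t\ne T.
\end{equation}
The terms of the series have disjoint supports, so $0<M(t)\le2/e$ for $t\ne T$.

The first term is $q(q(T-t))$, where $q(s)=e^{-1/|s|}$ and $q(0)=0$. The function $q$ is of Gevrey class $2$, and this class is stable under composition. The $j$th derivative of the $k$th term of the series is bounded by
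\[
C^{j+1}(j!)^{\sigma_0}\,\ell_k^{-j}\exp(-\ell_k^{-\gamma}).
\]
This is summable in $k$, so $M$ is smooth. Since $\sup_{x>0}x^je^{-x^\gamma}\le C^j(j!)^{1/\gamma}$ and the supports are disjoint, $M$ is of Gevrey class $\sigma$.

\medskip
{\bf Step 2.} Proof of (i).

Fix $\alpha\in(\gamma,1)$. As $1/\ell_k=n_k\log n_k$, for large $k$ we have
\[
\int_{I_k}M\,dt\ge\ell_k\exp(-\ell_k^{-\gamma})\int_\R\psi\ge\exp(-n_k^\alpha).
\]
On $G_k$ we have $M\le\exp(-e^{4^k})\le\exp(-2n_{k+1})$. Thus $M$ has a pulse train at $T$. Lemma \ref{gap} gives \eqref{jump}, and so every ray meets the set \eqref{plateau} in a nonempty open segment.

\medskip
{\bf Step 3.} Proof of (ii).

Let $k$ be large, with $t_k>(1-\theta)T$. By Weyl's law, $-\Delta$ has an eigenvalue $\lambda\in[n_k/2,n_k]$. Let $\xi$ be a corresponding unit eigenfunction, and put $y_1=\frac14\theta\rho_ke^{\lambda t_k}\xi$. For every $u\in\U$,
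\[
\|y(t_{k-1};u,y_1)\|\le\exp(3\cdot4^{-k}n_k)+T\le e^{n_k}.
\]
Split Duhamel's integral at the left end of $G_{k-1}$, and use $\lambda g_{k-1}\ge4^{-k}n_k$. This gives
\[
\langle y(t_k;u,y_1),\xi\rangle\ge\tfrac14\theta\rho_k-T\exp(-4^{-k}n_k)-e^{-2n_k}>e^{-n_k}
\]
for large $k$, because $16^kn_k^\alpha=o(4^{-k}n_k)$. By Lemma \ref{backward}, no admissible control drives $y_1$ to zero before $T$. Therefore $N(T-,y_1)\ge1$, and the open set
\[
V=\{y_0\mid N(T-,y_0)>1,\ \|e^{t_k\Delta}y_0\|<\theta\rho_k\}
\]
contains $2y_1$. For $y_0\in V$, Lemma \ref{forward} and linearity give a control in $\theta\,\U$ that vanishes on $(0,t_k)$ and drives $y_0$ to zero at time $T$. It is optimal because $N(T-,y_0)>1$.
\end{proof}

\section{Proof of Theorem \ref{sets}}

We shall insert a pulse train at each point of $D$. The main difficulty is to avoid creating further exceptional times where the trains accumulate. For this we reserve sets of times that later insertions will not touch.

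\begin{lemma}\label{reserve}
Let $D$ be at most countable, and let $r>0$. There are a closed set $F_r\subset\R\setminus D$ and a constant $C_r>0$ such that
\[
\|\varphi(r)\|\le C_r\int_0^r\chi_{F_r}(T-s)\Phi(s)\,ds
\]
for every $T\in\R$ and every free solution $\varphi$.
\end{lemma}

\begin{proof}
Let $p=r/3$. Choose a compact set $K\subset(0,p)\setminus(D+p\mathbb Z)$ of positive measure, and put $F_r=K+p\mathbb Z$. The interval $(T-r,T)$ contains $[a,a+p]$ for some $a\in p\mathbb Z$. Apply (F2) on $(0,p)$, with $E=K$ and $f=\varphi(T-a-p)$:
\[
\|\varphi(r)\|\le\|\varphi(T-a)\|\le C_r\int_K\Phi(T-a-t)\,dt.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sets}]
{\bf Step 1.} The set $\E(M)$ is at most countable.

Let $\{z_i\}$ be a countable dense subset of $L^2(\Omega)$. If $T\in\E(M)$, then the continuous norms $N(T,\cdot)$ and $N(T-,\cdot)$ differ, and so they differ at some $z_i$. Each monotone function $N(\cdot,z_i)$ has at most countably many jumps.

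\medskip
{\bf Step 2.} Construction of $M$ from $D$.

List $D=\{T_1,T_2,\dots\}$ without repetition. If $D$ is finite, the construction stops after finitely many stages; if $D$ is empty, take $M=1$. Fix $F_r$ and $C_r$ as in Lemma \ref{reserve}, for every $r>0$.

Let $\mu_j$ be the function \eqref{model} with $T=T_j$ and $\sigma=3$. At stage $j$ we shall choose a compact interval $J_j$ of positive length centered at $T_j$. We then take a continuous function $b_j:\R\to[0,1]$ that equals $1$ outside $J_j$, equals $\mu_j$ near $T_j$, and vanishes only at $T_j$. Put
\[
M_0=1,\qquad M_j=b_jM_{j-1},\qquad M=\lim_jM_j.
\]

Suppose that $M_{j-1}$ has been defined. It is continuous, equals $1$ outside a compact set, and vanishes only at $T_1,\dots,T_{j-1}$. Hence
\[
A_j(r)=C_r\big/\inf_{F_r}M_{j-1}
\]
is finite for each $r>0$. Choose first $r_j\in(0,2^{-j})$, and then $\delta_j\in(0,r_j)$, so that
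\begin{gather}
M_{j-1}(t)\le2M_{j-1}(t')\quad\mbox{for all }t,t'\in[T_j-5r_j,T_j+5r_j],\label{flat}\\
\delta_jA_j(r_j)\le2^{-j}r_j.\label{delta}
\end{gather}
Finally, take $J_j$ so short that
\begin{enumerate}
\item[(C1)] $|J_j|\le2^{-j}\min\{\eta,r_j\}$;
\item[(C2)] $J_j\cap(F_{r_i}\cup F_{\delta_i})=\emptyset$ for all $i\le j$;
\item[(C3)] $|J_j|\,A_i(\delta_i)\le2^{-j}$ for all $i\le j$;
\item[(C4)] $|J_j\cap I_k(T_i)|\le2^{-j}\int_{I_k(T_i)}M_i\,dt$ for all $i<j$ and $k\ge2$.
\end{enumerate}
Condition (C2) can be met because the sets $F_r$ are closed and miss $D$. Condition (C4) can be met because a small fixed neighborhood of $T_j$ meets only finitely many of the intervals $I_k(T_i)$ with $i<j$.

With $W_j=\bigcup_{i\ge j}J_i$, we have
\begin{equation}\label{compare}
0\le M\le M_{j-1}\le1,\qquad M=M_{j-1}\ \mbox{ outside }W_j.
\end{equation}
By (C1) and the Borel--Cantelli lemma, almost every $t$ lies outside $D$ and outside some $W_j$. Thus $M\in L^\infty_+$.

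\medskip
{\bf Step 3.} Proof of (i) and (ii).

By (C1), $|\{M\ne1\}|\le\eta$. By (C2), $M=1$ on $F_r$ for $r=r_1$ (for any $r$ if $D$ is empty). Lemmas \ref{norm}(c) and \ref{reserve} then give
\[
N(T,y_0)\le C_r\|e^{(T-r)\Delta}y_0\|,\qquad T\ge r.
\]
The right side tends to $0$ as $T\to\infty$, so $T^*(y_0)<\infty$.

Near $T_i$ we have $M\le\mu_i$, which gives the second inequality of \eqref{train} at $T_i$. By \eqref{compare}, (C4) and $M_{i-1}(T_i)>0$, there is $c_i>0$ such that for large $k$
\[
\int_{I_k(T_i)}M\ge\int_{I_k(T_i)}M_i-\sum_{j>i}|J_j\cap I_k(T_i)|\ge\frac12\int_{I_k(T_i)}M_i\ge c_i\int_{I_k(T_i)}\mu_i.
\]
Increasing $\alpha$ slightly absorbs $c_i$. Thus $M$ has a pulse train at each $T_i$. Lemma \ref{gap} gives (ii), and Theorem \ref{basic}(ii) gives $D\subset\E(M)$.

\medskip
{\bf Step 4.} There are no other exceptional times.

Let $T\in(0,\infty)\setminus D$. If $D$ is finite, then $M$ is continuous and positive at $T$, and Theorem \ref{basic}(iii) applies. So assume that $D$ is infinite, and let $\varphi\in\mathcal Z_T$. By Lemma \ref{dual} and Theorem \ref{basic}(ii), it suffices to verify \eqref{shift}. We consider only indices $j$ with $3\cdot2^{-j}<T$.

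By (C2), $M=M_{j-1}$ on $F_{r_j}\cup F_{\delta_j}$. Lemma \ref{reserve} therefore gives
\begin{equation}\label{apriori}
\|\varphi(r_j)\|\le A_j(r_j),\qquad \|\varphi(s)\|\le A_j(\delta_j)\quad\mbox{for }s\ge\delta_j.
\end{equation}
Together with (C3), this implies
\begin{equation}\label{holes}
\int_{\delta_j}^T\chi_{W_j}(T-s)\Phi(s)\,ds\le\sum_{i\ge j}|J_i|\,A_j(\delta_j)\le2^{1-j}.
\end{equation}

\emph{Case 1: $|T-T_j|\le2r_j$ for infinitely many $j$.} For these $j$, \eqref{flat} applies to the points $T-s$ with $0\le s\le3r_j$. Using also \eqref{compare} and \eqref{holes}, we get
\begin{align*}
\int_0^{2r_j}M(T-s)\Phi(s+\delta_j)\,ds
&\le2\int_{\delta_j}^{3r_j}M_{j-1}(T-s)\Phi(s)\,ds\\
&\le2\int_0^{3r_j}M(T-s)\Phi(s)\,ds+2^{2-j}.
\end{align*}
The last expression tends to $0$. For $s\ge2r_j$, the bound $\|\Delta e^{t\Delta}\|\le1/t$ and \eqref{apriori} give $\|\varphi'(s)\|\le A_j(r_j)/r_j$. By \eqref{delta}, $|\Phi(s+\delta_j)-\Phi(s)|\le2^{-j}$ for such $s$. Hence
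\[
\int_{2r_j}^TM(T-s)\Phi(s+\delta_j)\,ds\le1+2^{-j}T.
\]
Adding the two estimates proves \eqref{shift}.

\emph{Case 2: $|T-T_j|>2r_j$ for all $j>j_0$.} We may assume $3\cdot2^{-j_0}<T$. Since $T\notin D$, there are $c>0$ and $h\in(0,T)$ with $M_{j_0}\ge c$ on $[T-h,T]$. Thus $M\ge c$ on $[T-h,T]\setminus W_{j_0+1}$. For $j>j_0$, (C1) gives $\operatorname{dist}(T,J_j)>r_j>\delta_j$. So \eqref{holes} bounds the whole contribution of $J_j$, and
\[
\int_0^h\Phi(s)\,ds\le\frac1c+\sum_{j>j_0}\int_0^T\chi_{J_j}(T-s)\Phi(s)\,ds\le\frac1c+\sum_{j>j_0}2^{1-j}<\infty.
\]
Thus $\Phi\in L^1(0,T+1)$. Since $M$ is bounded, continuity of translations in $L^1$ gives \eqref{shift}.

We conclude that $\E(M)=D$.

\medskip
{\bf Step 5.} Proof of (iii).

Suppose that $D$ is dense, and let $\mathcal S=\bigcup_{T\in D}\mathcal S_T$, with $\mathcal S_T$ as in \eqref{plateau}. This set is open and consists of slack data, and $T^*=T$ on each open set $\mathcal S_T$. It remains to show that $\mathcal S$ is dense.

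Fix $y_0\ne0$ and $0<a<b$. We find $r\in(a,b)$ with $ry_0\in\mathcal S$. Note that $0<T^*(ay_0)\le T^*(by_0)<\infty$.

If these two times have a common value $T$, Theorem \ref{basic}(i) gives
\[
bN(T,y_0)\le1\le aN(T-,y_0).
\]
Then $T\in\E(M)=D$, and $ry_0\in\mathcal S_T$ for every $r\in(a,b)$.

Otherwise, choose $T\in D$ strictly between the two times. By \eqref{levels} and \eqref{jump},
\[
a<\frac1{N(T-,y_0)}<\frac1{N(T,y_0)}<b.
\]
Every $r$ strictly between the two middle terms satisfies $ry_0\in\mathcal S_T$. Hence $\mathcal S$ is dense in every ray, and therefore in $L^2(\Omega)$.
\end{proof}

\end{document}
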